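\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Limiting Service Curves of $k$-Piece Coded Placement in Highly Connected Video-on-Demand Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive fractional cache placement has two overheads: videos are coded into many pieces, and the pieces move when demand changes. We determine the cost of limiting both in a random topology. Each peer is connected to $L$ of $n$ caches, with $L\to\infty$ and $L=n^{o(1)}$. A video has about $\kappa\ln L$ requests per cache and is stored with an MDS code of fixed dimension $k$. We find the limiting service curves of the best placement and of the best stable policy. A stable policy maps the current topology to a placement and, on average, moves a vanishing fraction of the pieces when one peer is replaced. The two curves are infima of one functional, over constant and over time-varying prices. A linear-time algorithm approaches the stable curve. In both cases, the storage needed to serve almost all demand exceeds the unrestricted fractional optimum by the factor $1+\frac{\ln k}{2k\ln\gamma}+O(1/k)$, where $\gamma>1$ solves $\gamma\ln\gamma-\gamma+1=1/\kappa$. The two factors differ by $\Theta(1/k)$. Greedy placement has an excess of order at least $k^{-1/2}$.
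\end{abstract}

\section{Introduction}

In a video-on-demand (VoD) system with caches, a peer downloads what it can from the caches it is connected to, and a central server supplies the rest. The content placement problem is to fill the caches so that little is left for the server.

Yang and Hajek \cite{YH} studied this problem one video at a time on a random topology. They asked how many more peers are served when storage is fractional rather than whole, and when placement is adaptive rather than fixed. Adaptive fractional placement serves the most, but it has two overheads: \textbf{1.} Coding, since a video must be cut into many coded pieces, and \textbf{2.} Adaptation, since the pieces must follow the demand. They proposed a hybrid policy with less overhead and compared it with the optimum by simulation.

We ask what the best policy can do when each overhead is limited. Coding is limited by fixing the dimension $k$ of the maximum-distance-separable (MDS) code, so that caches store multiples of $1/k$ of the video. Adaptation is limited by requiring stability: replacing one peer should, on average, move a vanishing fraction of the stored pieces. We place no limit on computation.

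We answer the question when the number $L$ of connections per peer grows, more slowly than any power of the number of caches, and the video has about $\kappa\ln L$ requests per cache. At this scale, adaptation changes the service by a constant factor. For every fixed $k$, $\kappa$ and storage budget, we find the limiting service of the best placement and of the best stable policy. The second is strictly smaller whenever the first is short of full service. It is approached by a linear-time policy that we call profile matching.

These curves determine how much coding is needed. Let $c^*_k$ and $c^s_k$ be the normalized storage required to serve almost all demand, without and with stability. Unrestricted fractional storage requires $1/\gamma$, where $\gamma>1$ solves $\gamma\ln\gamma-\gamma+1=1/\kappa$. With constants depending only on $\kappa$, we prove
\[
c^*_k=\frac1\gamma+\frac{\ln k}{2k\gamma\ln\gamma}+O\Big(\frac1k\Big),\qquad c^s_k-c^*_k=\Theta\Big(\frac1k\Big).
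\]
Thus $\Theta(\eps^{-1}\ln\eps^{-1})$ pieces are necessary to come within a factor $1+\eps$ of the fractional optimum, and they suffice even for a stable policy. Greedy placement needs $\Omega(\eps^{-2})$ pieces.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:single} derives the two service curves, and Section~\ref{sec:comp} compares them with each other and with greedy placement. Section~\ref{sec:multi} treats a fixed number of videos, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Our model is that of \cite{YH}, where adaptive whole storage is bounded above by a first moment argument and below by a simulated greedy algorithm. Shanmugam et al.\ \cite{Femto} studied the same integer and linear programs for wireless caches. With one piece per cache, our problem is maximum multi-coverage. Barman et al.\ \cite{BFGG,BFF} showed that its best worst-case polynomial-time ratio is $1-k^ke^{-k}/k!$ unless $\mathrm{P}=\mathrm{NP}$. This is a loss of order $k^{-1/2}$. Fahrbach et al.\ \cite{FLZ} gave faster algorithms and bad instances for greedy selection. The average-case results we know concern $k=1$. Arpino et al.\ \cite{ADG} determined the integer, fractional and greedy values of random hitting set up to constant factors, and identified logarithmic degree as the transition regime. Takabe et al.\ \cite{TMH} and Balkanski et al.\ \cite{BCS} analyzed greedy maximum coverage on random graphs.

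Our notion of stability is a form of the average sensitivity of Varma and Yoshida \cite{VY}. Yoshida and Zhang \cite{YZ} proved worst-case sensitivity bounds for nearly perfect coverage. Overlap arguments against algorithms on random instances go back to Gamarnik and Sudan \cite{GS}. Our converse uses two ideas from that line of work. From Wein \cite{Wein} we take a sequence of solutions, each adding a few new elements to the union of the earlier ones. From Huang and Sellke \cite{HS25} we take a positive correlation inequality for a reversible chain of instances.

The form of our answer parallels the extended Parisi formula for spin glasses of El Alaoui et al.\ \cite{AMS}, which Huang and Sellke \cite{HSLip} proved tight for Lipschitz algorithms. Huang et al.\ \cite{HSS} describe algorithmic thresholds for dense perceptron models by stochastic control. For the sparse problem of selecting a dense submatrix, Bhamidi et al.\ \cite{BGG} found the threshold for online algorithms.

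For the unrestricted optimum we combine a planting argument like that of Mossel et al.\ \cite{MNSZ}, the concentration step of Frieze \cite{Frieze}, and a Poisson martingale used by Klartag and Lehec \cite{KL}. The contributions of this paper are the formulas for general $k$, the matching policy and converse, and the dependence of storage on $k$.

\section{Model and Assumptions}\label{sec:model}

We consider one video until Section~\ref{sec:multi}. There are no bandwidth constraints, and different videos are not coded together.

\subsection{Problem Formulation}
We use the following notation:
\begin{itemize}
\item $H$, $U$: the caches and the peers, with $n=|H|$, $N=|U|$
\item $\cN_u$: the caches of peer $u$, a uniform $L$-subset of $H$, independent over $u$
\item $G=(\cN_u:u\in U)$: the topology
\item $m=n/L$: the unit of storage
\item $d=N/m$: the mean number of peers per cache
\item $y\in\{0,\dots,k\}^H$: a placement of $y_h$ pieces in each cache $h$, subject to $|y|=\sum_hy_h\le\tau m$
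\item $c=\tau/k$: the budget in copies of the video, divided by $m$
\item $X_u(y)=\sum_{h\in\cN_u}y_h$: the pieces available to $u$
\item $Z_t$: a Poisson process of rate one
\item $I(\alpha)=\alpha\ln\alpha-\alpha+1$ and $I_+(\alpha)=I(\max\{\alpha,1\})$
\item $\gamma$: the root of $I(\gamma)=1/\kappa$ in $(1,\infty)$.
\end{itemize}
Each cache has its own symbols of one fixed MDS code of dimension $k$. The service of a placement is
\[
f_G(y)=\frac1N\sum_{u\in U}\phi(X_u(y)).
\]
The download rate corresponds to $\phi(\ell)=\min\{\ell/k,1\}$. Unless stated otherwise, $\phi$ may be any nondecreasing concave function with $\phi(0)=0$ and $\phi(\ell)=1$ for $\ell\ge k$.

\emph{In every limit statement about topologies, $k$, $\phi$, $\tau>0$ and $\kappa>0$ are fixed, and}
\begin{equation}\label{eq:regime}
n\to\infty,\quad L\to\infty,\quad L=n^{o(1)},\quad d/\ln L\to\kappa .
\end{equation}
We write w.h.p.\ for ``with probability tending to one.'' The \emph{trace} of peer $u$ on a set $P$ of caches is $\cN_u\cap P$. Two facts are used throughout.

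(F1) There are at most $n^i/i!\le L^ie^m$ sets of $i$ caches. Also $L^m=e^{N/\kappa+o(N)}$ and $e^{O(m)}=e^{o(N)}$.

(F2) Let $P,B$ be disjoint sets of $O(m)$ caches. Given the trace on $P$, the count $|\cN_u\cap B|$ is stochastically dominated by a Poisson variable of mean $(1+o(1))|B|/m$. Indeed, if the caches of $B$ are revealed in turn, each is connected with conditional probability at most $L/(n-|P|-|B|)=(1+o(1))/m$.

\subsection{Stable Placement Methods}
A \emph{policy} maps $G$ and an independent random seed to a placement $y(G)$. A \emph{replacement} chooses a uniform peer and redraws its connections. If $G'$ results from one replacement, the \emph{sensitivity} of the policy is $\sigma=E\|y(G)-y(G')\|_1$, with the same seed used twice. The policy is \emph{stable} if $\sigma=o(m)$.

A rule that may exceed the budget can be \emph{truncated} by keeping its first $\lfloor\tau m\rfloor$ pieces in the order of the caches. This at most doubles $\sigma$.

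\section{Single Video Placement Policy Analysis}\label{sec:single}

We first define the two service curves and prove the estimates that the policies share. We then treat optimal placement, profile matching, and general stable policies.

\subsection{Service Curves and Basic Estimates}
A \emph{price schedule} is a piecewise continuous function $z$ on $[0,\tau]$, bounded away from $0$ and $\infty$. Informally, $z(t)$ is the price of the freedom to choose among caches after $tm$ pieces have been placed. Write $\Delta V(t,\ell)=V(t,\ell+1)-V(t,\ell)$. Let $V$ solve
\begin{equation}\label{eq:ode}
-\partial_tV(t,\ell)=z(t)\big(e^{\Delta V(t,\ell)/z(t)}-1\big),\quad V(\tau,\cdot)=\phi,
\end{equation}
with $V(t,\ell)=1$ for $\ell\ge k$. Define
\begin{gather*}
\cP(z)=V(0,0)+\frac1\kappa\int_0^\tau z(t)\,dt,\\
F^*(\tau)=\inf_{z\ \mathrm{constant}}\cP(z),\qquad F^s(\tau)=\inf_{z}\cP(z).
\end{gather*}
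On an interval $[t,t']$ where $z$ is constant,
\begin{equation}\label{eq:ch}
V(t,\ell)=z\ln E\,e^{V(t',\ell+Z_{t'-t})/z}.
\end{equation}
Letting a constant $z$ tend to zero shows that $F^s\le F^*\le1$.

Convolution preserves log-concavity of sequences \cite{Hoggar}. So for step schedules, \eqref{eq:ch} shows that $V(t,\cdot)$ is nondecreasing and concave, with $\phi\le V(t,\cdot)\le1$. For $z\ge\eps$ and $0\le\Delta V\le1$, the right side of \eqref{eq:ode} is bounded and Lipschitz in $(z,\Delta V)$. By Gronwall's inequality, $V$ and $\cP$ are therefore continuous under $L^1$ approximation of such schedules. Hence these properties hold for all schedules, and $F^s$ is also the infimum over continuous schedules.

\begin{pro}\label{pro:graph}
Fix $\delta,\eta,K>0$, $\bar\alpha\ge1$ and $0<b\le1/4$. The following hold w.h.p.

(a) Every set of at most $\delta m+1$ caches has total degree at most $(\gamma+\eta)\delta N$.

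(b) For every $B\subset H$ with $|B|\le bm$, the counts $Y_u=|\cN_u\cap B|$ satisfy
\[
\sum_uY_u\mathbf 1\{Y_u\ge2\}\le\frac{(10+2/\kappa)\,bN}{\ln(1/b)}.
\]

(c) Assign levels in $\{0,\dots,k\}$ to the peers in any way, and let $\mu(\ell)$ be the fraction at level $\ell$. Let $\alpha\in[1,\bar\alpha]^k$ satisfy $\sum_{\ell<k}\mu(\ell)I(\alpha(\ell))\le(1-\eta)/\kappa$. Then at least $Km$ caches have exactly $\lfloor\alpha(\ell)\mu(\ell)d\rfloor$ peers of level $\ell$ for every $\ell<k$.
\end{pro}
\begin{proof}
(a) By (F2) and the Chernoff bound, a given set fails with probability at most $e^{-\delta NI(\gamma+\eta)+o(N)}$. There are at most $e^{\delta N/\kappa+o(N)}$ sets, and $I(\gamma+\eta)>1/\kappa$.

(b) For $Y$ Poisson with mean $2b$,
\[
E\,b^{-Y\mathbf 1\{Y\ge2\}/2}\le1+\sum_{i\ge2}\frac{(2\sqrt b)^i}{i!}\le1+4b.
\]
So a given set fails with probability at most $e^{-bN-bN/\kappa}$. Now use (F1).

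(c) First let all connections be independent, each with probability $1/m$. By Stirling's formula, a cache has the required counts with probability at least
\[
\exp\Big(-d\sum_{\ell<k}\mu(\ell)I(\alpha(\ell))-O(\ln d)\Big)\ge L^{-1+\eta/2}.
\]
Caches are independent, so fewer than $Km$ succeed with probability at most $\exp(-mL^{\eta/2}/8)$. There are $e^{O(N)}$ choices of levels and integer counts. Our model is obtained by conditioning every peer to have degree $L$, an event of probability at least $(3\sqrt L)^{-N}$. The union bound and the conditioning together cost a factor $e^{O(m\ln^2L)}$, which is negligible.
\end{proof}

Given a schedule $z$ and a placement $x$ with $|x|=tm$, define the potential
\[
\Phi_G(x)=\frac mN\sum_uV(t,X_u(x))+\frac m\kappa\int_t^\tau z .
\]
Then $\Phi_G(0)=m\cP(z)$ and $\Phi_G(x)\ge mf_G(x)$. Suppose $x+w$ is a placement and $x,w$ have disjoint supports. Let $w_{\ge j}$ be the restriction of $w$ to the caches with $w_h\ge j$, and put
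\[
\Psi_G(x,w)=\frac{\kappa}{z(t)}\sum_{j=1}^k\frac{\Phi_G(x+w_{\ge j})-\Phi_G(x+w_{\ge j+1})}{j}.
\]
The next proposition limits the total rise of the potential as new caches are added, even if the topology changes between additions.

\begin{pro}\label{pro:budget}
Let $z$ be continuous and $0<\zeta\le1$. There is $b_0>0$ such that the following hold for all fixed $q,K$ and large $n$.

(a) $E\,\Phi_G(x)\le m\cP(z)$ for every fixed placement $x$.

(b) Consider a fixed family of at most $N^2$ topologies, each made of $N$ distinct members of one list of independent uniform $L$-subsets. With probability at least $1-L^{-\zeta m/2}$,
\begin{equation}\label{eq:budget}
\sum_{i=1}^q\Psi_{G_i}(x_i,w_i)\le|B_0|+\zeta\sum_{i=1}^q|B_i|+\zeta m
\end{equation}
for all of the following choices at once. The sets $B_0,\dots,B_q$ are disjoint, possibly empty, and of total size at most $Km$. For $i\ge1$, $|B_i|\le b_0m$, $G_i$ is in the family, $x_i$ is supported in $B_0\cup\dots\cup B_{i-1}$, $w_i$ has support $B_i$, and $x_i+w_i$ is a placement.
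\end{pro}
\begin{proof}
Let $x$ be supported in a set $P$ of $O(m)$ caches. Let $w$ have support $B$, disjoint from $P$, with $|B|\le b_0m$. We claim that for small $b_0$,
\begin{equation}\label{eq:step}
E\big[L^{\Psi_G(x,w)}\mid\text{traces on }P\big]\le L^{-(1-\zeta)|B|}.
\end{equation}
Write $o_*$ for deterministic errors that vanish uniformly as $n\to\infty$ and then $b_0\to0$. Reveal the traces on the sets $\{h:w_h=j\}$ in the order $j=k,\dots,1$. Suppose the current set has $bm$ caches and is added to a placement of $tm$ pieces. Let $X_u$ be the count of peer $u$ before the addition, and $Y_u$ its number of connections to the set. Since $z$ is continuous and $d\sim\kappa\ln L$, the corresponding factor of $L^\Psi$ is $L^{-(1+o_*)bm}$ times
\[
\prod_u\exp\Big(\frac{1+o_*}{jz(t)}\big[V(t+jb,X_u+jY_u)-V(t,X_u)\big]\Big).
\]
The terms are conditionally independent, bounded, and nondecreasing in $Y_u$. By (F2), each has conditional mean at most
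\[
1+b\Big[\frac{\partial_tV(t,X_u)}{z(t)}+e^{\frac{V(t,X_u+j)-V(t,X_u)}{jz(t)}}-1+o_*\Big].
\]
By concavity the exponent is at most $\Delta V(t,X_u)/z(t)$, so by \eqref{eq:ode} the bracket is at most $o_*$. The product therefore has conditional mean at most $e^{o_*bN}=L^{o_*bm}$. This proves \eqref{eq:step}.

For (a), build $x$ from blocks of at most $b_0m$ caches on which it is constant. For each block, $\Psi$ is a fixed positive multiple of the increment of $\Phi$. By \eqref{eq:step} and Jensen's inequality its mean is at most zero.

For (b), fix all the choices and let $S=\sum_{i\ge0}|B_i|$. Reveal the traces of the whole list on $B_0,B_1,\dots$ in turn. By \eqref{eq:step} and Markov's inequality, \eqref{eq:budget} fails with probability at most $L^{-S-\zeta m}$. The union of the $B_i$ can be chosen in at most $L^Se^m$ ways. Its partition, the placements and the topologies can then be chosen in $e^{O(m)}N^{2q}$ ways. Summing over $S\le Km$ proves (b).
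\end{proof}

\subsection{Optimal Adaptive Placement Policy}

\begin{theorem}\label{thm:opt}
Under \eqref{eq:regime}, $\max_yf_G(y)\to F^*(\tau)$ in probability. The limit is the same if each cache may hold at most one piece.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix a constant $z$ and $0<\zeta\le1$. Given $y$, let $D_j=\Phi_G(y_{\ge j})-\Phi_G(y_{\ge j+1})$. Order its support by decreasing $y_h$, and cut it into boundedly many blocks of at most $b_0m$ caches on which $y$ is constant. Apply \eqref{eq:budget} with $B_0=\emptyset$ to the blocks with $y_h\ge i$. W.h.p., for all $y$ and $i$,
\[
\frac\kappa z\sum_{j\ge i}\frac{D_j}j\le\zeta(\tau+1)m .
\]
Summing over $i=1,\dots,k$ bounds $\sum_jD_j=\Phi_G(y)-\Phi_G(0)$. Thus $f_G(y)\le\cP(z)+kz\zeta(\tau+1)/\kappa$. Let $\zeta\to0$ and optimize $z$.

\emph{Lower bound.} For constant $z$ define
\begin{gather*}
r_t(\ell)=E\,e^{\phi(\ell+Z_{\tau-t})/z}\big/E\,e^{\phi(Z_\tau)/z},\\
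D(t)=E[r_t(Z_t)\ln r_t(Z_t)],\quad v=E[r_\tau(Z_\tau)\phi(Z_\tau)].
\end{gather*}
Then $\cP(z)=v+z(\tau/\kappa-D(\tau))$, and $D(\tau)\to0$ as $z\to\infty$. If $D(\tau)=\tau/\kappa$ for some $z$, then $v\ge F^*$ there. Otherwise $D(\tau)<\tau/\kappa$ for all $z$, and $v\to1$ as $z\to0$. So it suffices to reach service $v$ whenever $D(\tau)\le\tau/\kappa$.

Differentiation gives
\begin{equation}\label{eq:Dprime}
D'(t)=E\Big[r_t(Z_t)\,I\Big(\frac{r_t(Z_t+1)}{r_t(Z_t)}\Big)\Big].
\end{equation}
Both $r_t(Z_t)$ and $r_t(Z_t+1)$ are martingales, and $(a,a')\mapsto aI(a'/a)$ is convex. So $D$ is convex. As $D(0)=0$, we get $D(t)\le t/\kappa$.

Define a planted law as follows. Choose a uniform set $S^*$ of $\lfloor\tau m\rfloor$ caches. Draw the peers independently, with density proportional to $r_\tau(|\cN_u\cap S^*|)$. Under the original law, the connection counts to two disjoint sets of $O(m)$ caches are within $o(1)$ in total variation of independent Poisson variables. So the normalizing constant is $1+o(1)$ per peer, and the likelihood ratio of $G$ is
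\[
\mathcal L(G)=e^{o(N)}E_S\prod_ur_\tau(|\cN_u\cap S|),
\]
where $S$ is uniform of size $|S^*|$.

The function $\ln r_t$ is bounded, and $S^*$ has $e^{o(N)}$ subsets. By Hoeffding's inequality, w.h.p.\ under the planted law, $f_G(\mathbf 1_{S^*})\ge v-o(1)$ and, for all $T\subset S^*$ with $t=|T|/m$,
\[
\prod_ur_t(|\cN_u\cap T|)\le e^{ND(t)+o(N)}\le L^{|T|}e^{o(N)}.
\]
Condition on $S^*$ and on traces on $S^*$ with these properties. The remaining connections have their original conditional law. By (F2), a set $S$ with $S\cap S^*=T$ contributes at most $L^{|T|}e^{o(N)}$ in conditional mean. Also
\[
P\{|S\cap S^*|=i\}\le2^{|S^*|}(\tau/L)^i=e^{O(m)}L^{-i}.
\]
So $\mathcal L$ has conditional mean at most $e^{o(N)}$.

By Markov's inequality, with planted probability at least $1/2$, both $\mathcal L\le e^{o(N)}$ and $\max_Sf_G(\mathbf 1_S)\ge v-o(1)$. The second event therefore has probability $e^{-o(N)}$ under the original law. One peer changes the maximum by at most $1/N$. By the bounded differences inequality, its mean is at least $v-o(1)$ and it concentrates about that mean.
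\end{proof}

\subsection{Profile Matching Placement Policy}

With $k\ge2$, unfinished peers differ in how many pieces they lack. Algorithm~\ref{alg:pm} steers the whole distribution of these deficits. In each round it looks for caches with a prescribed number of peers at every level.

\begin{algorithm}
\caption{Profile matching with targets $a_0,\dots,a_{R-1}\in\mathbb R^k$}\label{alg:pm}
\begin{algorithmic}[1]
\STATE Start with $y=0$
\FOR{$i=0,\dots,R-1$}
\STATE - Give each peer $u$ the level $\min\{X_u(y),k\}$
\STATE - For each empty cache $h$ and each $\ell<k$, let $\pi_h(\ell)$ be its number of peers of level $\ell$, divided by $d$
\STATE - Store one piece in each of the $\lfloor\tau m/R\rfloor$ empty caches with the smallest $\|\pi_h-a_i\|_1$, breaking ties by index
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:regime}. For every $\eps>0$ there are $R$ and targets, independent of $n$, for which Algorithm~\ref{alg:pm} has service at least $F^s(\tau)-\eps$ w.h.p. It uses $O(NL)$ arithmetic operations and has sensitivity $n^{o(1)}$, so it is stable.
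\end{theorem}
\begin{proof}
\emph{Targets.} Let $\eps<1$, $\bar\alpha=e^{1/\eps}$ and $b=\tau/R\le1/(4\bar\alpha)$. For $z_0,\dots,z_{R-1}\ge\eps$, set $V_R=\phi$ and
\begin{align*}
\alpha_i(\ell)&=e^{\Delta V_{i+1}(\ell)/z_i},\\
V_i(\ell)&=V_{i+1}(\ell)+bz_i(\alpha_i(\ell)-1).
\end{align*}
This update is nondecreasing in $V_{i+1}(\ell)$ and in $V_{i+1}(\ell+1)$. So each $V_i$ is nondecreasing with values in $[0,1]$, and $1\le\alpha_i\le\bar\alpha$. It is the Euler scheme for \eqref{eq:ode}, with error $O_\eps(b)$ uniformly in the $z_i$.

Let $\mu_i$ be the law at step $i$ of the chain on $\{0,\dots,k\}$ that starts at $0$ and moves up from $\ell<k$ with probability $b\alpha_i(\ell)$. Put $H_i=\sum_{\ell<k}\mu_i(\ell)I(\alpha_i(\ell))$. The chain rule gives $\partial V_0(0)/\partial z_i=-bH_i$. Since $z_i(\alpha_i-1)=\alpha_i\Delta V_{i+1}-z_iI(\alpha_i)$, telescoping gives
\[
\sum_\ell\mu_R(\ell)\phi(\ell)=V_0(0)+b\sum_iz_iH_i .
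\]
Choose the $z_i\ge\eps$ to minimize $V_0(0)+\frac{1-\eps}\kappa b\sum_iz_i$. The minimum exists because this function is coercive. At the minimum, $H_i\le(1-\eps)/\kappa$, with equality unless $z_i=\eps$. Hence
\begin{equation}\label{eq:design}
\sum_\ell\mu_R(\ell)\phi(\ell)\ge(1-\eps)F^s(\tau)-O_\eps(b)-\frac{\eps\tau}\kappa .
\end{equation}
Take $a_i(\ell)=\alpha_i(\ell)\mu_i(\ell)$.

\emph{Service.} Let $\hat\mu_i$ be the actual distribution of levels before round $i$, and $e_i=\|\hat\mu_i-\mu_i\|_1$. Suppose $e_i\le\eps/(2\kappa I(\bar\alpha))$. Apply Proposition~\ref{pro:graph}(c) with $\eta=\eps/2$ and $K=\tau$. It supplies at least $\lfloor bm\rfloor$ empty caches with $\|\pi_h-a_i\|_1\le\bar\alpha e_i+k/d$. So every chosen cache obeys this bound.

If no peer met two chosen caches, the fraction moving up from level $\ell$ would be $m^{-1}\sum_h\pi_h(\ell)$, summed over the chosen caches. Proposition~\ref{pro:graph}(b) bounds the effect of the peers that meet two or more. Thus
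\[
e_{i+1}\le(1+2\bar\alpha b)e_i+O\big(b/\ln(1/b)\big)+o(1).
\]
For large fixed $R$, induction gives $e_i\le O_\eps(1/\ln R)+o(1)$ for all $i$, which also justifies the supposition. Combine this with \eqref{eq:design} and rescale $\eps$.

\emph{Cost.} Each round takes $O(NL)$ operations. Now run the algorithm before and after one replacement. Except with probability $n^{-2}$, all cache degrees are at most $\ln^2n$. If the runs differ at $p$ caches, at most $1+p\ln^2n$ peers differ in level or connections. So at most $p+2L(1+p\ln^2n)$ caches differ in emptiness or profile. Each such cache changes the next selection by at most two caches. After $R$ rounds, the runs differ at $(L\ln n)^{O(R)}=n^{o(1)}$ caches.
\end{proof}

\subsection{General Stable Placement Policies}

A placement with service above $\cP(z)$ contains a \emph{core}, a part from which nothing can be removed without a proportional drop in potential. We show that a stable policy would carry its cores along as the topology evolves. They cannot stay on the same caches, because the peers are renewed. They cannot keep gaining new caches either, because of Proposition~\ref{pro:budget}.

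\begin{theorem}\label{thm:conv}
Assume \eqref{eq:regime}. For every stable policy and every $\eps>0$,
\[
P\{f_G(y(G))\ge F^s(\tau)+\eps\}\to0 .
\]
\end{theorem}
\begin{proof}
Fix a continuous schedule $z$. Call the event $f_G(y(G))\ge\cP(z)+2\eps$ \emph{success}. It suffices to show that its probability vanishes. Fix the seed until the last step. Set
\begin{gather*}
\Gamma=2\gamma+\sup|\partial_tV|+\frac{\sup z}\kappa,\quad s=\frac\eps{2\tau},\quad t_0=\frac\eps{4\Gamma},\\
\theta=\min\Big\{\frac12,\frac{st_0}3\Big\},\quad\zeta=\min\Big\{1,\frac{\kappa s}{2\sup z}\Big\}.
\end{gather*}
Take $b_0$ from Proposition~\ref{pro:budget}, and set
\[
b=\min\{b_0,\kappa\theta^2\},\quad J=\Big\lceil\frac{6\tau}b\Big\rceil,\quad M=\Big\lceil\frac{2(\tau/\zeta+2)}b\Big\rceil .
\]
Choose $\delta>0$ so that $\delta'=2\Gamma(J+1)\delta/s$ is at most $\min\{t_0/(J+1),\,2^{-J-2}\tau\}$.

Call $G$ \emph{regular} if, for both $\rho=\delta$ and $\rho=2t_0$,
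\[
\|x-x'\|_1\le\rho m\ \Longrightarrow\ |\Phi_G(x)-\Phi_G(x')|\le\Gamma\rho m .
\]
By Proposition~\ref{pro:graph}(a), $G$ is regular w.h.p.

\emph{Step 1: cores.} Write $x'\sqsubseteq x$ if $x'$ is obtained from $x$ by emptying some caches. For $0\le i\le J+1$, let $\lambda_i=2-i/(J+1)$. A \emph{core of grade $i$} of $G$ is a placement $x\sqsubseteq y(G)$ with $|x|\ge\lambda_it_0m$ and
\begin{equation}\label{eq:core}
\Phi_G(x)-\Phi_G(x')\ge\lambda_is(|x|-|x'|)\quad\text{for all }x'\sqsubseteq x.
\end{equation}
A core of grade $i$ is also one of grade $i+1$.

Suppose $G$ is regular and success occurs. Let $x\sqsubseteq y(G)$ maximize $\Phi_G(x)-2s|x|$. Then \eqref{eq:core} holds with $i=0$. Comparison with $y(G)$ gives $\Phi_G(x)-\Phi_G(0)\ge\eps m$, so regularity forces $|x|>2t_0m$. Thus $G$ has a core of grade $0$.

\emph{Step 2: a stable choice of cores.} Let $Q_i(G)$ be a largest set that is a union of supports of at most $2^i$ cores of grade $i$. Ties are broken by a fixed rule. The size $|Q_i(G)|$ is nondecreasing in $i$ and at most $\tau m$. Call $(G,G')$ an \emph{$i$-link} if $Q_i(G)$ and $Q_i(G')$ are nonempty and their symmetric difference has size at most $bm/2$.

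Fix an integer $r$. Suppose $G,G'$ are regular and differ in at most $r$ peers, success occurs at $G$, and $\|y(G)-y(G')\|_1\le\delta m/k$. We claim that, for large $n$, they form an $i$-link for some $1\le i\le J$.

Let $x$ be a core of grade $i\le J$ of $G$. Restrict it to the caches where $y(G)$ and $y(G')$ agree. This gives $x^\circ$ with $|x|-|x^\circ|\le\delta m$. Let $x'\sqsubseteq x^\circ$ maximize $\Phi_{G'}(x')-\lambda_{i+1}s|x'|$. Since $|\Phi_G-\Phi_{G'}|\le rm/N=o(1)$, comparison with $x^\circ$ gives
\[
\Phi_G(x)-\Phi_G(x')\le\lambda_{i+1}s(|x|-|x'|)+2\Gamma\delta m.
\]
With \eqref{eq:core}, this yields $|x|-|x'|\le\delta'm$. So $x'$ is a core of grade $i+1$ of $G'$. By Step 1, both $Q_i(G)$ and $Q_i(G')$ are therefore nonempty for $i\ge1$.

Transfer the cores forming $Q_i(G)$ in this way, and join them to those forming $Q_i(G')$. This gives at most $2^{i+1}$ cores of grade $i+1$ of $G'$. Hence
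\[
|Q_i(G)\setminus Q_i(G')|\le|Q_{i+1}(G')|-|Q_i(G')|+2^i\delta'm .
\]
The same holds with $G$ and $G'$ exchanged. Summed over $1\le i\le J$, the symmetric differences have total size at most $2\tau m+2^{J+2}\delta'm\le3\tau m$. One of them is at most $bm/2$, which proves the claim.

\emph{Step 3: a chain of topologies.} Fix $i$. Let $G_0,G_1,\dots$ be the stationary chain that makes $r$ replacements per step, and let $p_i$ be the probability that $(G_0,G_1)$ is an $i$-link. The chain is reversible and the link relation is symmetric. So its kernel restricted to links is a self-adjoint operator $A$, and
\[
\langle1,A^{2T}1\rangle=\|A^T1\|^2\ge\langle1,A^T1\rangle^2 .
\]
Thus, when $T$ is a power of two, the first $T$ steps are all links with probability at least $p_i^T$. This is the correlation argument of \cite{HS25}.

An \emph{epoch} consists of $\lceil2N/(\theta r)\rceil$ steps. Let $T$ be the least power of two that covers $M$ epochs, so $T\le5MN/(\theta r)$ for large $n$. Keep a pool $P$ of caches, initially $Q_i(G_0)$. Whenever the current set $Q_i$ has at least $bm/2$ caches outside $P$, add them to $P$, and call this an \emph{update}. If all steps are links, each update adds between $bm/2$ and $bm$ caches. In that case, either there are $M$ updates, or there are fewer and some epoch has none.

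\emph{Step 4: many updates are unlikely.} Let $B_0=Q_i(G_0)$. List in order the cores that form $Q_i$ at the first $M$ updates. There are at most $M2^J$ of them. Write each as $x+w$, where the support $B$ of $w$ consists of its caches outside $B_0$ and outside all earlier listed cores. Then $|B|\le bm$.

In the topology of this core, let $B^j=\{h:w_h=j\}$ and
\[
D_j=\Phi(x+w_{\ge j})-\Phi(x+w_{\ge j+1})-sj|B^j| .
\]
By \eqref{eq:core}, every partial sum $D_1+\dots+D_j$ is nonnegative. The weights $1/j$ decrease, so summation by parts gives $\sum_jD_j/j\ge0$. Therefore
\[
\Psi(x,w)\ge\frac{\kappa s|B|}{\sup z}\ge2\zeta|B| .
\]
If \eqref{eq:budget} holds, the sets $B$ have total size at most $(\tau/\zeta+1)m$. But their total size is at least $Mbm/2\ge(\tau/\zeta+2)m$. Conditional on which peers are replaced at each step, Proposition~\ref{pro:budget}(b) applies to $G_0,\dots,G_T$. So this case has probability at most $L^{-\zeta m/2}$.

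\emph{Step 5: an epoch without updates is unlikely.} Condition on the history before an epoch, with $|P|\le(\tau+Mb)m$. If the epoch consists of links and has no update, its last topology has a core $x$ with at most $bm$ caches outside $P$. By (F1), there are at most $e^{bN/\kappa+o(N)}\le e^{\theta^2N+o(N)}$ candidates for $x$. By \eqref{eq:core}, the core satisfies $\Phi(x)\ge m\cP(z)+3\theta m$.

The probability that $\theta N$ or more peers escape replacement during the epoch is at most $2^N(1-\theta)^{2N/\theta}\le e^{-N}$. Otherwise, redrawing those peers changes $\Phi(x)$ by at most $\theta m$ and gives a topology independent of the history. By Proposition~\ref{pro:budget}(a) and Hoeffding's inequality, a given candidate then qualifies with probability at most $e^{-8\theta^2N}$. So this case has probability at most $M(e^{-N}+e^{-6\theta^2N})$.

\emph{Step 6: conclusion.} Steps 3--5 give $p_i^T\le e^{-aN}$ for large $n$. Hence $p_i\le e^{-a'r}$, where $a,a'>0$ do not depend on $r$, the policy or the seed. Now average over the seed. By stationarity and the triangle inequality, $E\|y(G_0)-y(G_1)\|_1\le r\sigma$. Step 2 and Markov's inequality give
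\[
P\{\text{success}\}\le Je^{-a'r}+\frac{kr\sigma}{\delta m}+o(1).
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

Thus a policy that beats $F^s$ by a constant, with probability bounded away from zero, must move $\Omega(m)$ pieces on average when one peer is replaced. The theorem also covers low-degree algorithms.

\begin{pro}\label{pro:deg}
For each seed, let every coordinate of $\xi(G)\in\mathbb R^H$ be a sum of functions of at most $D$ peers each. Assume $D=o(N)$ and $E\|\xi\|_2^2=O(m)$. Round $\xi_h$ to $\lfloor\xi_h+\omega_h\rfloor$, with independent $\omega_h$ uniform on $[1/3,2/3]$, then clip to $\{0,\dots,k\}$ and truncate. The resulting policy is stable, so Theorem~\ref{thm:conv} applies to it.
\end{pro}
\begin{proof}
Let $\xi'$ be the output after one replacement. The Efron--Stein decomposition gives $E\|\xi-\xi'\|_2^2\le(2D/N)E\|\xi\|_2^2$. Averaged over $\omega_h$, the rounded values differ by at most $3|\xi_h-\xi'_h|$. Both are zero unless $|\xi_h|+|\xi_h'|\ge1/3$. So by the Cauchy--Schwarz inequality,
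\[
\sigma\le18\,E\sum_h|\xi_h-\xi_h'|(|\xi_h|+|\xi_h'|)=O\big(m\sqrt{D/N}\big).
\]
\end{proof}

\section{Single Video Placement Policy Comparisons}\label{sec:comp}

We first show that stability has a cost for every finite $k$.

\begin{pro}\label{pro:gap}
If $F^*(\tau)<1$, then $F^s(\tau)<F^*(\tau)$.
\end{pro}
\begin{proof}
For constant $z$, $\cP(z)$ tends to $1$ as $z\to0$ and to $\infty$ as $z\to\infty$. So the infimum is attained, and there the derivative $\tau/\kappa-D(\tau)$ is zero. Now vary the price on $[0,t)$ only. By \eqref{eq:ch}, the derivative of $\cP$ is $t/\kappa-D(t)$. If $F^s=F^*$, this vanishes for all $t$, so $D$ is linear. But $r_\tau(\ell+1)/r_\tau(\ell)$ is not constant in $\ell$. So Jensen's inequality in \eqref{eq:Dprime} is strict, and $D'(\tau)>D'(0)$.
\end{proof}

For the rest of this section, $\phi(\ell)=\min\{\ell/k,1\}$. Define
\[
c_k^*=\inf\{c:F^*(kc)=1\},\quad c_k^s=\inf\{c:F^s(kc)=1\}.
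\]
By Theorems~\ref{thm:opt}--\ref{thm:conv}, these are the storage thresholds for making the server's share of the demand arbitrarily small, without and with stability.

\begin{theorem}\label{thm:law}
With constants depending only on $\kappa$, for all $k\ge1$,
\[
c^*_k=\frac1\gamma+\frac{\ln k}{2k\gamma\ln\gamma}+O\Big(\frac1k\Big),\qquad c^s_k-c^*_k=\Theta\Big(\frac1k\Big).
\]
Under \eqref{eq:regime}, the corresponding threshold for arbitrary real storage fractions in $[0,1]$ is $1/\gamma$.
\end{theorem}
\begin{proof}
\emph{Optimal placement.} Let $\Lambda(\tau)=\ln P\{Z_\tau\ge k\}+\tau/\kappa$, which is increasing. For constant $z$, the ratio $(\cP(z)-1)/z$ decreases to $\Lambda(\tau)$ as $z\downarrow0$. So $\tau^*=kc_k^*$ is the root of $\Lambda$. The Chernoff bound gives $\Lambda(k/\gamma)<0$, so $\tau^*>k/\gamma$. For $\tau<k$,
\begin{equation}\label{eq:tail}
1-\tau/k\le P\{Z_\tau=k\mid Z_\tau\ge k\}\le1 .
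\end{equation}
For $\tau=k/\gamma+w$ with $w=O(\ln k)$, Stirling's formula now gives
\begin{align*}
\Lambda(\tau)&=\tau/\kappa-\tau I(k/\tau)-\tfrac12\ln k+O(1)\\
&=w\gamma\ln\gamma-\tfrac12\ln k+O(1).
\end{align*}
This proves the formula for $c_k^*$.

\emph{Real fractions.} A fractional placement of $cm$ copies delivers at most the sum of the $\lceil cm\rceil$ largest degrees. By Proposition~\ref{pro:graph}(a), this is at most $(c\gamma+o(1))N$ w.h.p. So the threshold is at least $1/\gamma$. It is at most $\inf_kc_k^*=1/\gamma$.

\emph{Upper bound on $c_k^s$.} Consider a birth process on $\{0,\dots,k\}$ that starts at $0$, with rates $\alpha_t(\ell)$ and law $\mu_t$. Suppose that at all times
\begin{equation}\label{eq:rate}
\sum_\ell\mu_t(\ell)I_+(\alpha_t(\ell))\le1/\kappa .
\end{equation}
For any schedule we have $\Delta V\ge0$, so
\[
\alpha\Delta V-zI_+(\alpha)\le z(e^{\Delta V/z}-1)=-\partial_tV.
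\]
Thus $\sum_\ell\mu_t(\ell)V(t,\ell)$ has derivative at most $z(t)/\kappa$. It follows that $\sum_\ell\mu_t(\ell)\phi(\ell)\le F^s(\tau)$ for $t\le\tau$. It is therefore enough to find such a process whose law tends to the point mass at $k$ by time $\tau^*+O(1)$.

Let $Y$ be the number of missing pieces. For a speed $a(\cdot)$ to be chosen, let $\nu'=-a(\nu)$ with $\nu(0)=k$, and use the birth rate $a(\nu)Y/\nu$. Missing pieces then arrive independently, so $Y$ is binomial with $k$ trials and mean $\nu$. Put $w=Y/\nu-1$. For $\nu\ge1$,
\[
Ew^2\le1/\nu,\qquad|Ew^3|\le1/\nu^2,\qquad Ew^4\le4/\nu^2 .
\]
From $\ln(1+w)\le w-w^2/2+w^3/3$ we get
\[
(1+w)\ln(1+w)\le w+w^2/2-w^3/6+w^4/3 .
\]
So for $a\le\gamma$,
\begin{align*}
E\,I(aY/\nu)&=I(a)+aE[(1+w)\ln(1+w)]\\
&\le I(a)+\gamma\Big(\frac1{2\nu}+\frac2{\nu^2}\Big).
\end{align*}
For $\nu$ above a large constant $\nu_0(\kappa)$, choose $a(\nu)\in(1,\gamma)$ to make the last expression equal to $1/\kappa$. Since $I'(\gamma)=\ln\gamma$,
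\[
\frac1{a(\nu)}=\frac1\gamma+\frac1{2\nu\gamma\ln\gamma}+O(\nu^{-2}).
\]
For $\nu\le\nu_0$, take $a(\nu)=(\kappa(1+1/\nu))^{-1/2}$. Then \eqref{eq:rate} holds here too, because $I_+(\alpha)\le\alpha^2$ and $E(Y/\nu)^2\le1+1/\nu$. The mean deficit $\nu$ tends to zero at time
\[
\int_0^k\frac{d\nu}{a(\nu)}=\frac k\gamma+\frac{\ln k}{2\gamma\ln\gamma}+O(1)=\tau^*+O(1).
\]

\emph{Lower bound on $c_k^s$.} Let $\tau^*\le\tau\le\tau^*+1$, $0<b\le1/\gamma$ and $\rho>0$. Use the price $z_1$ before time $\tau-b$ and $(1+\rho)z_1$ afterwards. Let $\pi(\ell)=P\{\ell+Z_b\ge k\}$. By \eqref{eq:ch}, as $z_1\to0$,
\begin{equation}\label{eq:two}
\frac{\cP(z)-1}{z_1}\to\ln E\,\pi(Z_{\tau-b})^{1+\rho}+\frac{\tau+\rho b}\kappa .
\end{equation}
For $\ell<k$ we have $\pi(\ell)\le b$. So if $b^\rho\le1/2$, the expectation is at most $(1-\vartheta/2)P\{Z_\tau\ge k\}$, where
\begin{align*}
\vartheta&=P\{Z_{\tau-b}<k\mid Z_\tau\ge k\}\\
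&\ge P\{Z_\tau=k\mid Z_\tau\ge k\}\,(1-e^{-kb/\tau})\ \ge\ a_1b .
\end{align*}
Here $a_1>0$ depends only on $\kappa$. For large $k$ this follows from \eqref{eq:tail} and $k/\tau\to\gamma$, and the finitely many other $k$ only affect the constant.

Take $\rho=\kappa a_1/4$ and $b=\min\{1/\gamma,2^{-1/\rho}\}$. The limit in \eqref{eq:two} is then at most $\Lambda(\tau)-a_1b/4$. Also $\Lambda(\tau^*)=0$, and $\Lambda'\le k/\tau+1/\kappa\le\gamma+1/\kappa$ on this range. Hence $F^s(\tau)<1$ whenever $\tau-\tau^*$ is below a positive constant that does not depend on $k$.
\end{proof}

Finally, consider the greedy algorithm of \cite{YH} applied to pieces. If it may reuse a cache and breaks ties by index, it fills one cache before starting another, and so returns a whole placement. We therefore consider the version that gives each piece to an \emph{empty} cache with the most peers of level below $k$.

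\begin{pro}\label{pro:greedy}
There is $a_2=a_2(\kappa)>0$ with the following property. Under \eqref{eq:regime}, for every $k$ and every $c<1/\gamma+a_2/\sqrt k$, greedy placement w.h.p.\ leaves the server a share of the demand that is bounded away from zero.
\end{pro}
\begin{proof}
For $0<p\le1$, let $\gamma(p)>p$ solve $pI(\gamma(p)/p)=1/\kappa$. This function is continuous and strictly increasing, with $\gamma(1)=\gamma$.

For $\ell<k$, let $S_\ell(t)$ be the fraction of peers above level $\ell$ after $\lfloor tm\rfloor$ steps, and let $S_{-1}=1$. By Proposition~\ref{pro:graph}(a), these processes are tight on $[0,\tau]$ and every subsequential limit is Lipschitz. For such a limit, put $a_\ell=S_\ell'$, $\mu_\ell=S_{\ell-1}-S_\ell$ and $p=\sum_{\ell<k}\mu_\ell$. Proposition~\ref{pro:graph}(c), with $\alpha$ constant over the levels, shows that $\sum_\ell a_\ell\ge\gamma(p)$ at almost every time with $p>0$.

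Fix $t\le\tau$ and step functions $\lambda_\ell\ge0$. Cut the first $\lfloor tm\rfloor$ choices into blocks of about $bm$ caches, with the $\lambda_\ell$ constant on each block. For a fixed sequence of blocks, (F2) bounds the conditional exponential moment of $N\sum_\ell\lambda_\ell\cdot(\text{increment of }S_\ell)$ over one block by
\[
\exp\Big(N\Big[b\sum_\ell\mu_\ell(e^{\lambda_\ell}-1)+O(b^2)+o(1)\Big]\Big),
\]
where $\mu$ is the distribution of levels before the block. There are at most $e^{tN/\kappa+o(N)}$ sequences. Apply Markov's inequality and the union bound, pass to the limit, and let $b\to0$. This gives, almost surely,
\[
\int_0^t\sum_\ell\big[\lambda_\ell a_\ell-\mu_\ell(e^{\lambda_\ell}-1)\big]\le\frac t\kappa .
\]
The supremum over a countable dense family of $\lambda$ yields $\int_0^t\sum_\ell\mu_\ell I_+(a_\ell/\mu_\ell)\le t/\kappa$. Here a term with $\mu_\ell=0$ is zero if $a_\ell=0$ and infinite otherwise.

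While $p>0$, Jensen's inequality makes this integrand at least $1/\kappa$, with equality only if $a_\ell=\mu_\ell\gamma(p)/p$ for all $\ell$. So that identity holds almost everywhere. The levels thus follow the law of $\min\{Z_v,k\}$, under the time change $dv/dt=\gamma(p)/p$. With $p_v=P\{Z_v<k\}$, the fraction $p$ stays positive until time $\int_0^\infty p_v/\gamma(p_v)\,dv$. Since $\int_0^\infty p_v\,dv=k$, this time equals
\[
\frac k\gamma+\int_0^\infty p_v\Big(\frac1{\gamma(p_v)}-\frac1\gamma\Big)dv .
\]
The integrand is positive. For large $k$, the central limit theorem gives $p_v\in[0.1,0.6]$ on $[k,k+\sqrt k]$. So the integral is at least $a_2\sqrt k$ for all $k$.
\end{proof}

\section{Multiple Video Placement Policy}\label{sec:multi}

Now let a fixed number of videos share a total budget of $\tau m$ pieces. Video $i$ has its own peers and satisfies \eqref{eq:regime} with parameter $\kappa_i$. Denote its curves by $F_i^*$ and $F_i^s$, both zero at budget zero. A policy is stable if a replacement among the peers of any one video moves $o(m)$ pieces in expectation.

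\begin{pro}
The largest total download rate, divided by $m\ln L$, tends in probability to
\[
\max\Big\{\sum_i\kappa_iF_i^*(\tau_i):\ \tau_i\ge0,\ \sum_i\tau_i\le\tau\Big\}.
\]
The same expression with $F_i^s$ bounds every stable policy up to $o(1)$ in probability. It is approached by stable policies that store at most one piece per cache in total.
\end{pro}
\begin{proof}
For the upper bounds, round the storage used by each video up to a finite grid. For each video and grid value, truncate that video's placement and treat the peers of the other videos as part of the seed. Apply Theorem~\ref{thm:opt} or Theorem~\ref{thm:conv}. Each curve is an infimum of continuous functions of the budget, so it is upper semicontinuous. The rounding error therefore vanishes with the mesh.

For the lower bounds, split the budget optimally and apply Theorem~\ref{thm:opt} or Theorem~\ref{thm:alg} to each video. In the stable case, process the videos in turn, and call a cache empty only if it holds no piece of any video. Proposition~\ref{pro:graph}(c) with $K=\tau$ still supplies enough caches, and the sensitivity bound only involves more rounds.
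\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

For random topologies with a growing number of connections per peer and logarithmic load, we found how much service a $k$-piece code provides, with and without stability. A finite code costs extra storage of order $(\ln k)/k$, and stability adds a cost of order $1/k$. Profile matching approaches the stable optimum, while greedy placement pays at least order $k^{-1/2}$.

Three limitations remain. The results are asymptotic in $L$, with $k$ fixed before the limit is taken, so they do not give the curves for the value $L=4$ simulated in \cite{YH}. The converse covers stable and low-degree policies, not all polynomial-time algorithms. It also assumes that the placement depends only on the current topology and a seed. Whether an efficient policy can do better by remembering earlier placements is open.

\begin{thebibliography}{99}
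\bibitem{YH} J.~Y. Yang and B.~Hajek, ``Single video performance analysis for video-on-demand systems,'' arXiv:1307.0849, 2013.
\bibitem{Femto} K.~Shanmugam, N.~Golrezaei, A.~G. Dimakis, A.~F. Molisch, and G.~Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{BFGG} S.~Barman, O.~Fawzi, S.~Ghoshal, and E.~G\"urp{\i}nar, ``Tight approximation bounds for maximum multi-coverage,'' in \emph{Proc. IPCO}, 2020.
\bibitem{BFF} S.~Barman, O.~Fawzi, and P.~Ferm\'e, ``Tight approximation guarantees for concave coverage problems,'' in \emph{Proc. STACS}, 2021.
\bibitem{FLZ} M.~Fahrbach, M.~Liaee, and M.~Zadimoghaddam, ``Accelerated relax-and-round for concave coverage problems,'' arXiv:2605.06900, 2026.
\bibitem{ADG} G.~Arpino, D.~Dmitriev, and N.~Grometto, ``Greedy heuristics and linear relaxations for the random hitting set problem,'' arXiv:2305.05565, 2023.
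\bibitem{TMH} S.~Takabe, T.~Maehara, and K.~Hukushima, ``Typical approximation performance for maximum coverage problem,'' arXiv:1706.08721, 2017.
\bibitem{BCS} E.~Balkanski, J.~Chatzitheodorou, and F.~Sentenac, ``On the average-case performance of greedy for maximum coverage,'' arXiv:2604.24884, 2026.
\bibitem{VY} N.~Varma and Y.~Yoshida, ``Average sensitivity of graph algorithms,'' in \emph{Proc. SODA}, 2021.
\bibitem{YZ} Y.~Yoshida and Z.~Zhang, ``Sensitivity lower bounds via locally testable codes,'' arXiv:2606.31657, 2026.
\bibitem{GS} D.~Gamarnik and M.~Sudan, ``Limits of local algorithms over sparse random graphs,'' \emph{Ann. Probab.}, 2017.
\bibitem{Wein} A.~S. Wein, ``Optimal low-degree hardness of maximum independent set,'' \emph{Math. Stat. Learn.}, 2022.
\bibitem{HS25} B.~Huang and M.~Sellke, ``Strong low degree hardness for stable local optima in spin glasses,'' arXiv:2501.06427, 2025.
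\bibitem{AMS} A.~El~Alaoui, A.~Montanari, and M.~Sellke, ``Optimization of mean-field spin glasses,'' \emph{Ann. Probab.}, 2021.
\bibitem{HSLip} B.~Huang and M.~Sellke, ``Tight Lipschitz hardness for optimizing mean field spin glasses,'' \emph{Comm. Pure Appl. Math.}, 2025.
\bibitem{HSS} B.~Huang, M.~Sellke, and N.~Sun, ``Algorithmic threshold for high-dimensional projection pursuit I: general theory,'' arXiv:2608.29416, 2026.
\bibitem{BGG} S.~Bhamidi, D.~Gamarnik, and S.~Gong, ``Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms,'' arXiv:2507.19259, 2025.
\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A Bayesian proof of the spread lemma,'' \emph{Random Structures Algorithms}, 2025.
\bibitem{Frieze} A.~M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, 1990.
\bibitem{KL} B.~Klartag and J.~Lehec, ``Poisson processes and a log-concave Bernstein theorem,'' \emph{Studia Math.}, 2019.
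\bibitem{Hoggar} S.~G. Hoggar, ``Chromatic polynomials and logarithmic concavity,'' \emph{J. Combin. Theory Ser. B}, 1974.
\end{thebibliography}
\end{document}
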